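# Sparse Fast Rates without Learning Rates: Averaging the Bets of COCOB

Claude

*Autonomous unpublished manuscript*

## Abstract

The coin-betting optimizer COCOB returns either a random iterate or the average of its iterates, and the two outputs share the same $\tilde O(1/\sqrt T)$ guarantee. We ask whether they are equally good, and show that on regular noisy problems they are not. If the minimizer has bounded Euclidean norm and $s$ non-zero coordinates, the average has error $\tilde O(s/T)$, with only logarithmic dependence on the dimension. It also attains the rates of the Lasso under approximate sparsity, up to logarithms. The update needs no penalty, restart, or radius: it is enough to split the initial money among the coordinates. For the random iterate, we find the exact asymptotic error, which is at least of order $1/\sqrt T$. The logarithm of the worst-case bound disappears unless some coin takes only the values $0,\pm1$ at the optimum. We also identify the learning rate that COCOB implicitly selects and the limit law of its average.

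## 1 Introduction

Coin betting removes the learning rate from stochastic gradient descent (SGD). In the COCOB algorithm of Orabona and Tommasi (2017), each parameter is the bet of a gambler, and the coordinates of the negative gradients are the coins. After $T$ steps, the last line of the algorithm offers a choice: return the average $\bar w_T$, or an iterate $w_I$ drawn uniformly at random.

The analysis does not distinguish the two options. It bounds the error of $w_I$ through the regret, and passes to $\bar w_T$ by Jensen's inequality. Nothing in the update suggests that this step loses much. COCOB makes no attempt to use curvature, and it has no mechanism designed to find sparse solutions.

In this paper we show that the step can lose a factor of order $\sqrt T$. After fixing the setting (Section 3), we explain the mechanism on a one-dimensional example (Section 4). In Section 5, we prove that the average satisfies a sparse oracle inequality, so that COCOB acts as a one-pass Lasso with nothing to tune. In Section 6, we compute the exact asymptotics of the algorithm, which show that no regret bound could give this result. Both proofs track the money that the gamblers earn beyond their worst-case guarantee.

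## 2 Related Work

The reduction of optimization to coin betting is due to Orabona and Pál (2016), and COCOB is its per-coordinate, data-dependent refinement. The logarithm in their regret is necessary in the worst case (Streeter and McMahan, 2012). Defazio and Mishchenko (2023) prove a logarithm-free asymptotic rate for another method, and remark that asymptotic rates for coin betting are not known. Orabona and Pál (2021) obtain almost sure convergence through a Bregman divergence, as we also do, but they rescale the gradients and lose a power of $T$ in the rate. Cutkosky and Orabona (2018) obtain $\tilde O(1/T)$ under strong convexity by wrapping the bettor in a further reduction. In the Euclidean case their bound contains the squared norm of the gradients, which is typically of the order of the dimension $d$.

That averaging accelerates SGD is classical (Polyak and Juditsky, 1992). Our regularity condition is modeled on the analysis of Bach (2014). The closest technique is that of Flammarion and Bach (2017), from whom we take the idea of comparing dual iterates in the inverse-Hessian norm. They treat quadratic losses with a prescribed mirror map and learning rate, and obtain $d/T$. In COCOB the map from dual to primal iterates is itself random and depends on the whole past.

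One-pass methods with rate $\tilde O(s/T)$ use penalties, thresholds, or restarts (Agarwal et al., 2012; Steinhardt et al., 2014; Gaillard and Wintenberger, 2017; Ilandarideva et al., 2022). They take as input quantities such as the sparsity, the curvature, or a radius. The most adaptive one we know is SABOA (Gaillard and Wintenberger, 2018). It needs neither sparsity nor curvature, but it works in a given $\ell_1$ ball and restarts on grids of thresholded points. Gaillard and Wintenberger (2017) also observed numerically that averaged exponential weights can converge at rate $1/T$ without acceleration, and left the proof open. Finally, sparsity without a penalty is known for batch multiplicative dynamics with suitable step sizes and early stopping (Vaškevičius et al., 2019).

## 3 Definitions

Let $F:\mathbb R^d\to\mathbb R$ be continuously differentiable. We denote by $\mathbb E_t$ the expectation given the history $\mathcal F_t$ of the first $t$ rounds. In round $t$ we receive $g_t$ with $\|g_t\|_\infty\le1$ and $\mathbb E_{t-1}g_t=-\nabla F(w_t)$. For $H\succ0$, let $\|u\|_H^2=u^\top Hu$ and $\|u\|_*^2=u^\top H^{-1}u$. The vector $u_S$ equals $u$ on $S$ and zero elsewhere.

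**Betting on $d$ coins.** COCOB starts from $w_1=0$ and, on each coordinate, computes
$$\theta_t=\sum_{j\le t}g_j,\qquad A_t=2+\sum_{j\le t}|g_j|,\qquad W_t=\epsilon+\sum_{j\le t}w_jg_j,\qquad w_{t+1}=W_t\tanh\frac{\theta_t}{A_t}.$$
Here $W_t$ is the wealth and $\epsilon\in(0,1]$ is the initial money. For $\epsilon=1$, this is Algorithm 1 of Orabona and Tommasi (2017) with $L_i=1$. Another value of $\epsilon$ is a change of units: it is the same algorithm run on $u\mapsto F(\epsilon u)$.

**Regular problems.** We assume throughout that there are $w^*\in\mathbb R^d$, $H\succ0$, $\rho\ge1$, $m_i\in[1/\rho,1]$, and $v_i\in[0,m_i]$ such that, for all $w,t,i$:

- **(A1)** $\|\nabla F(w)-H(w-w^*)\|_*\le\rho\,\langle\nabla F(w),w-w^*\rangle$.
- **(A2)** $\mathbb E_{t-1}|g_{t,i}|\ge1/\rho$ and $\big|\mathbb E_{t-1}|g_{t,i}|-m_i\big|+\big|\mathbb E_{t-1}g_{t,i}^2-v_i\big|\le\rho\|w_t-w^*\|_H$.
- **(A3)** $\mathbb E_{t-1}\,g_tg_t^\top\preceq\rho H$.

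Condition (A1) makes $w^*$ the unique minimizer, and we write $F^*=F(w^*)$. It does not require convexity. It holds, for some $\rho$, for every convex Lipschitz $F$ whose Hessian is positive definite at the minimizer and Lipschitz near it. Indeed, the left side grows at most, and the right side at least, as $\min\{n^2,n\}$ with $n=\|w-w^*\|_H$. Condition (A2) says that the noise does not vanish and changes gradually.

In standard models $\rho$ does not depend on the dimension.

**Proposition 1.** *Let the data $(x,y)$ be i.i.d., with $x\in[-1,1]^d$ and $\Sigma_x=\mathbb Exx^\top\succ0$. Assume that $\mathbb E|x_i|\ge1/a$ for all $i$ and $\mathbb E\langle x,u\rangle^4\le a(\mathbb E\langle x,u\rangle^2)^2$ for all $u$. Consider either of the following.*

1. *Quantile regression at level $\alpha\in(0,1)$, with $y=\langle x,w^*\rangle+\zeta$. The noise $\zeta$ is independent of $x$, satisfies $\mathbb P(\zeta<0)=\alpha$, and has a Lipschitz density that is positive at $0$.*
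2. *Well-specified logistic regression with $\mathbb E\langle x,w^*\rangle^2\le a$.*

*Then (A1)–(A3) hold, with $H\succeq\Sigma_x/\rho$ and with $\rho$ depending only on $a$ and the law of $\zeta$.*

## 4 The Surplus of the Gambler

This section is informal and is not used in the proofs.

Consider a noisy version of the running example of Orabona and Tommasi (2017), namely $F(w)=\kappa\,\mathbb E|w-10-\zeta|$ with $\zeta$ standard Gaussian and $\kappa\in(0,1]$. The coins are $\pm\kappa$. Since $\theta_T$ is a sum of negative gradients,
$$F''(10)\,(\bar w_T-10)\approx\frac{\text{sum of the noises}-\theta_T}{T}.$$
A large $\theta_T$ would make the gambler exponentially rich, and his bets could not stay near $10$. So $\theta_T=\tilde O(\sqrt T)$, and the error of the average should be $\tilde O(1/T)$. In $d$ dimensions this reasoning only gives $d/T$.

To see more, put $z_t=\theta_t/\sqrt{A_t}$ and $K_t=W_te^{-z_t^2/2}$. A Taylor expansion gives
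$$\ln K_{t+1}-\ln K_t\approx\frac{(1-\kappa)z_t^2-\kappa}{2t},\qquad w_{t+1}\approx\frac{K_t}{\sqrt{\kappa t}}\,z_te^{z_t^2/2}.$$
The worst-case analysis discards the non-negative term $(1-\kappa)z_t^2$, which we call the *surplus*.

If $\kappa=1$ there is no surplus. Then $K_t$ decays as $t^{-1/2}$, and keeping the bet at $10$ requires $z_t^2\approx2\ln t$. This is the familiar logarithm. If $\kappa<1$, the surplus lets $K_t$ grow as $\sqrt t$, while $z_t^2$ settles at $(1+\kappa)/(1-\kappa)$.

In high dimension the surplus is the main obstacle. A gambler on an irrelevant coordinate can become rich without $z_t$ ever being large. Hence, we cannot argue that such coordinates stay below a threshold.

## 5 The Average of the Bets

For $S\subseteq\{1,\dots,d\}$, let
$$\Gamma_S=\max\{\|u_S\|_*^2:\ \|u\|_\infty\le1\}\le\frac{|S|}{\lambda_{\min}(H)}.$$

**Theorem 1.** *Let $B=1+\|w^*\|_1$ and $\Lambda=\ln(3dBT/\epsilon)$. For every $T\ge1$ and every $S$, COCOB guarantees*
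$$\mathbb E\min\{1,\|\bar w_T-w^*\|_H^2\}\le C\left(\frac{\Gamma_S\Lambda^3+B^2\Lambda^5+d\epsilon\Lambda^2}{T}+\|w^*_{S^c}\|_1\sqrt{\frac\Lambda T}\right),$$
*where $C$ depends only on $\rho$. The same bound holds for $\mathbb E\min\{1,F(\bar w_T)-F^*\}$. If $F$ is convex, it holds for $\mathbb E F(\bar w_T)-F^*$.*

The proof, in Appendix A, pairs each gambler outside $S$ with a companion sum $N_t$ that accumulates only the noise in the coins. It then tracks
$$\Psi_t=W_t\,e^{-x_t},\qquad x_t=\frac{\theta_t^2-N_t^2}{2A_t}.$$
In the expected increment of $\Psi_t$, the true gradient cancels to first order, and the surplus leaves a multiple of $x_t\Psi_t$. The inequality $xe^{-x}\le x$ bounds this by a multiple of $w_{t+1}(\theta_t-N_t)$. The same quantity appears with the opposite sign when we expand the squared inverse-Hessian norm of the summed gradients. So whatever an irrelevant gambler gains is paid for by progress of the average.

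Take $\epsilon=1/d$, a convex $F$, and $H\succeq\mu I$. If $w^*$ has $s\ge1$ non-zero coordinates, we get
$$\mathbb EF(\bar w_T)-F^*=\tilde O\left(\frac sT\Big(1+\frac1\mu+\|w^*\|_2^2\Big)\right).$$
The previous guarantee was $\tilde O(\|w^*\|_2\sqrt{s/T})$.

Suppose instead that $\sum_i|w_i^*|^q\le r$ with $0<q\le1$. The choice $S=\{i:|w_i^*|>1/(\mu\sqrt T)\}$ gives
$$\mathbb EF(\bar w_T)-F^*=\tilde O\left(r\mu^{q-1}T^{q/2-1}+B^2/T\right).$$
Up to logarithms, $s/T$ and $rT^{q/2-1}$ are the minimax rates of sparse linear regression (Raskutti et al., 2011). The algorithm does not know $S$, so a single run satisfies all these bounds at every horizon.

Compared with SABOA, Theorem 1 needs no radius and no restarts, and it allows non-convex objectives. It is also stronger under approximate sparsity. There, Gaillard and Wintenberger (2018) state a bound of order $\|w^*_{S^c}\|_1+|S|^2/T$, while ours is $\|w^*_{S^c}\|_1/\sqrt T+(|S|+B^2)/T$. On exactly sparse problems in a known ball, their bound has fewer logarithms, holds with high probability, and needs less regularity.

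## 6 The Learning Rate Chosen by COCOB

We now fix the problem and let $T$ grow. Put $\kappa_i=v_i/m_i$. This ratio equals $1$ exactly when, at the optimum, the $i$-th coin takes values in $\{-1,0,1\}$. For $\kappa_i<1$, define
$$\eta_i=\frac{2|w_i^*|}{\sqrt{m_i(1-\kappa_i^2)}},\qquad\lambda_i=\operatorname{sgn}(w_i^*)\sqrt{m_i\frac{1+\kappa_i}{1-\kappa_i}}.$$

**Theorem 2.** *Almost surely, $w_t\to w^*$ and (a) and (b) hold.*

*(a) If $w_i^*\ne0$, then*
$$w_{t+1,i}-w_{t,i}=(1+o(1))\frac{g_{t,i}}{\sqrt t}\times\begin{cases}\eta_i&\text{if }\kappa_i<1,\\ |w_i^*|\sqrt{2\ln t/m_i}&\text{if }\kappa_i=1.\end{cases}$$

*(b) If $\kappa_i<1$ whenever $w^*_i\neq0$, then*
$$\frac1{\sqrt T}\sum_{t=1}^T(F(w_t)-F^*)\to\sum_{i:\,w_i^*\ne0}|w_i^*|\frac{\kappa_i\sqrt{m_i}}{\sqrt{1-\kappa_i^2}}.$$
*Otherwise, $\sum_{t\le T}(F(w_t)-F^*)/\sqrt{T\ln T}\to\sum_{i:\,\kappa_i=1}|w_i^*|\sqrt{m_i/2}$.*

*(c) Assume that $w_i^*\ne0$ and $\kappa_i<1$ for all $i$, that $F$ is three times differentiable at $w^*$, and that $\mathbb E_{t-1}g_tg_t^\top$ converges almost surely to a fixed matrix $\Sigma$. Let $\eta=\operatorname{diag}(\eta_i)$, let $\Omega$ solve $\eta H\Omega+\Omega H\eta=\eta\Sigma\eta$, and put $\delta_i=\sum_{j,l}\partial_{ijl}F(w^*)\Omega_{jl}$. Then*
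$$\sqrt T(\bar w_T-w^*)\ \Rightarrow\ \mathcal N\big(-H^{-1}(\lambda+\delta),\ H^{-1}\Sigma H^{-1}\big).$$

The proof is in Appendix B.

Orabona and Tommasi (2017) plotted an effective learning rate for COCOB. Part (a) gives a formula for the SGD step that the algorithm reproduces. On each coordinate it is proportional to the unknown distance $|w_i^*|$, as in the oracle tuning of AdaGrad, and it does not depend on the initial money.

Part (b) separates the two outputs. Since $w_t\to w^*$, (A2) gives $v_i\ge m_i^2>0$. So, by Fatou's lemma, the expected error of $w_I$ is at least of order $1/\sqrt T$ on every regular problem with $w^*\ne0$.

For instance, run COCOB on $\mathbb E|w-10-\zeta|$ with gradient bound $L$. With the exact value $L=1$, the mean error of the iterates is asymptotic to $10\sqrt{\ln T/(2T)}$. With any $L>1$, it is asymptotic to $10\sqrt{L/((L^2-1)T)}$. Overestimating $L$ removes the logarithm. This does not contradict the worst-case lower bounds, whose instances may change with $T$.

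Part (c) shows that the rate $1/T$ of the average is exact. The covariance is that of Polyak and Juditsky (1992). The bias $-H^{-1}\lambda$ has the form produced by a Lasso penalty $T^{-1/2}\sum_i|\lambda_iw_i|$ (Knight and Fu, 2000).

## 7 Summary and Future Work

On regular problems, the error of the averaged output of COCOB is roughly the square of the error of its random output, and it adapts to sparsity.

We did not optimize the powers of $\Lambda$ or the dependence on $\rho$, which is large when some features are rare. The limit law in the presence of zero coordinates remains open. So does the extension to singular Hessians under a restricted eigenvalue condition. Our results do not cover COCOB-Backprop or deep networks.

## Appendix A: Proof of Theorem 1

We begin with some notation and five lemmas. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\rho$. Let
$$h_t=w_t-w^*,\qquad n_t=\|h_t\|_H,\qquad\Delta_t=\langle\nabla F(w_t),h_t\rangle,\qquad r_t=\nabla F(w_t)-Hh_t,$$
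$$\xi_t=g_t+\nabla F(w_t),\qquad M_t=\sum_{j\le t}\xi_j,\qquad R_t=\sum_{j\le t}\Delta_j,\qquad V_t=\sum_iW_{t,i}.$$

By (A1), $\|r_t\|_*\le\rho\Delta_t$, so $\Delta_t\ge0$ and $|\Delta_t-n_t^2|\le\rho\Delta_tn_t$. Also, $\Delta_t\le\|h_t\|_1$. Hence,
$$n_t\le\sqrt{\Delta_t}+\rho\Delta_t,\qquad\sum_{j\le t}n_j\le\sqrt{tR_t}+\rho R_t,\qquad n_t^2+\|\nabla F(w_t)\|_*^2\le C\Delta_t(1+\|h_t\|_1).\tag{1}$$
The inequality $|\Delta-n^2|\le\rho\Delta n$ holds at every point. Integrating it along the segment from $w^*$ to $w$ gives, for $n=\|w-w^*\|_H\le1/(2\rho)$,
$$\frac{n^2}{2(1+\rho n)}\le F(w)-F^*\le\frac{n^2}{2(1-\rho n)}.\tag{2}$$

We omit the coordinate index when it is fixed. Put
$$b_t=\frac{\theta_t}{A_t},\quad z_t=\frac{\theta_t}{\sqrt{A_t}},\quad\omega_t=\frac{\tanh b_t}{b_t},\quad K_t=W_te^{-z_t^2/2},\quad k_t=\frac{\omega_tK_t}{\sqrt{A_t}},\quad\psi(z)=ze^{z^2/2},$$
with $\omega_t=1$ if $b_t=0$. Then $|b_t|<1$, $\omega_t\in[3/4,1]$, $1-\omega_t=O(b_t^2)$, and
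$$w_{t+1}=k_t\psi(z_t).$$
Let $z_t^*=\psi^{-1}(w^*/k_t)$, the value of $z_t$ that would produce the optimal bet. The map $\chi\mapsto\psi^{-1}(e^\chi)$ is $\frac12$-Lipschitz, because $\psi(z)/\psi'(z)=z/(1+z^2)$.

The first lemma is the wealth guarantee of Orabona and Tommasi (2017). We recall their argument.

**Lemma 1.** *$K_t\ge\epsilon/\sqrt{A_t}$. Equivalently, $z_t^2\le2\ln(W_t\sqrt{A_t}/\epsilon)$.*

*Proof.* The function $\varphi(g)=\frac{(\theta_t+g)^2}{2(A_t-1+|g|)}-\ln(1+g\tanh b_t)$ is convex on $[-1,0]$ and on $[0,1]$. Moreover,
$$\varphi(\pm1)=\frac{\theta_t^2+1}{2A_t}+\ln\cosh b_t\le\varphi(0)+\frac1{2A_t},$$
by $\ln\cosh b\le b^2/2$ and $A^{-1}+A^{-2}\le(A-1)^{-1}$. So, in one step, $\ln W_t-\frac{\theta_t^2}{2(A_t-1)}$ decreases by at most $\frac{|g_{t+1}|}{2A_t}\le\frac12\ln\frac{A_{t+1}-1}{A_t-1}$. Sum over the steps. ∎

**Lemma 2.** *With $g=g_{t+1}$, and up to errors $O(|g|(1+|z_t|)^3A_t^{-3/2})$,*
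$$\ln\frac{K_{t+1}}{K_t}=\frac{z_t^2(|g|-g^2)-g^2}{2A_t},\qquad\ln\frac{k_{t+1}}{k_t}=\frac{z_t^2(|g|-g^2)-g^2-|g|}{2A_t}.$$

*Proof.* For all reals $N,\xi$ we have
$$\frac{(N+\xi)^2}{2(A+|g|)}-\frac{N^2}{2A}=\frac A{A+|g|}\left(\frac{N\xi}A+\frac{\xi^2}{2A}-\frac{N^2|g|}{2A^2}\right).\tag{3}$$
Use this with $(N,\xi,A)=(\theta_t,g,A_t)$, and subtract it from
$$\ln(W_{t+1}/W_t)=b_tg-b_t^2g^2/2+O(|g||b_t|^3).$$
This proves the first formula.

For the second, $\frac12\ln(A_{t+1}/A_t)=|g|/(2A_t)+O(|g|/A_t^2)$. Also, $\ln\omega$ is a smooth even function of $b$, and $|b_{t+1}-b_t|\le2|g|/A_t$. So its increment is $O(|g|(|b_t|+1/A_t)/A_t)$. ∎

**Lemma 3.** *The process $Y_t=V_t+R_t-\langle\theta_t,w^*\rangle$ is a martingale with $Y_0=d\epsilon$ and increments $\langle\xi_t,h_t\rangle$. For $t\le T$,*
$$\tfrac12V_t+R_t\le Y_t+4B\sqrt{t\Lambda}.$$

*Proof.* The first claim follows from $V_t-V_{t-1}=\langle w_t,g_t\rangle$. If $V_t>2BT$, then $\langle\theta_t,w^*\rangle\le Bt\le V_t/2$. Otherwise, for $t\ge1$, Lemma 1 and $A_t\le3t$ give $\|\theta_t\|_\infty^2\le12t\Lambda$. ∎

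The wealth can be heavy-tailed in the first rounds, so we use a random burn-in. Let $t_1=\lceil C_1\Lambda^3\rceil$, with $C_1=C_1(\rho)$ chosen in Lemma 4, and set
$$X=V_{t_1}+R_{t_1}+Bt_1,\qquad t_0=\lceil\Lambda^2X+\Lambda^5B^2\rceil,\qquad\bar R_t=4X+16B\sqrt{t\Lambda}.$$
Then $t_0\ge t_1$ is $\mathcal F_{t_1}$-measurable, $Y_{t_1}\le X\le Y_{t_1}+2Bt_1$, and $\bar R_t/\sqrt t$ is non-increasing. Therefore,
$$\mathbb Et_0\le C(d\epsilon\Lambda^2+B^2\Lambda^5),\qquad\bar R_t\le20\sqrt{tt_0}/\Lambda^2\quad\text{for }t\ge t_0.\tag{4}$$

Let $M'_{t,i}=\sum_{j\le t}(|g_{j,i}|-\mathbb E_{j-1}|g_{j,i}|)$. Let $\tau$ be the first $t\in[t_1,T]$ at which one of
$$V_t+R_t\le\bar R_t,\qquad\|M_t\|_\infty\le4\sqrt{t\Lambda},\qquad\|M_t'\|_\infty\le4\sqrt{t\Lambda}$$
fails, with $\tau=T+1$ if there is none.

**Lemma 4.** *On $\{t_0<T\}$, for $t_1\le t<\tau$, every coordinate satisfies $t/(2\rho)\le A_t\le3t$ and $|z_t|\le3\sqrt\Lambda$. Moreover, $\mathbb P(t_0<T,\ \tau\le T)\le2/T$.*

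*Proof.* By (A2), $A_t\ge t/\rho-4\sqrt{t\Lambda}\ge t/(2\rho)$ if $C_1\ge64\rho^2$. By (4), $V_t\le20T$, so Lemma 1 gives $z_t^2\le8\Lambda$. It follows that
$$1+\|h_{t+1}\|_1\le B+V_t\max_i|b_{t,i}|\le J:=C\bar R_{t_1}\sqrt{\Lambda/t_1}.$$
Thus $|Y_{t+1}-Y_t|\le2J$. By (A3) and (1), $\mathbb E_t(Y_{t+1}-Y_t)^2\le C'J\Delta_{t+1}$ with $C'\ge1$. Neither $C$ nor $C'$ depends on $C_1$.

Set $\nu=1/(2C'J)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\big(\nu(Y_t-Y_{t_1})-\tfrac\nu2(R_t-R_{t_1})\big),$$
stopped at $\tau$, is a supermartingale. By Ville's inequality, except with conditional probability $1/T$,
$$Y_t\le X+R_t/2+2C'J\Lambda\qquad\text{for all }t_1\le t\le\tau\wedge T.$$
Choose $C_1$ so that $2C'J\Lambda\le\bar R_{t_1}/4$. Lemma 3 then gives $V_t+R_t\le\bar R_t$ for all these $t$.

By Azuma's inequality and a union bound, the other two conditions fail with probability at most $4dTe^{-2\Lambda}\le1/T$. ∎

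The next lemma is the main step. For $t\ge t_0$, define on each coordinate
$$N_t=\theta_{t_0}+M_t-M_{t_0},\qquad x_t=\frac{\theta_t^2-N_t^2}{2A_t},\qquad\Psi_t=W_te^{-x_t},\qquad\gamma=\max\{1-v/m,\ \Lambda^{-2}\}.$$

**Lemma 5.** *For $t_0\le t<\tau\wedge T$, every coordinate satisfies*
$$\mathbb E_t\Psi_{t+1}\le(1+e_t)\Psi_t+\frac\gamma{t+1}\,w_{t+1}(\theta_t-N_t),\qquad e_t=\frac{C\Lambda}t\left(n_{t+1}+\sqrt{\bar R_t/t}+\Lambda^{-2}\right).$$

*Proof.* Write $g=g_{t+1}$ and $\xi=\xi_{t+1}$, and drop the index $t$. By Lemma 4 and the definition of $\tau$, we have $|\theta|+|N|\le C\sqrt{t\Lambda}$ and $|x|\le C\Lambda$. Since $\Psi=Ke^{N^2/(2A)}$, Lemma 2 and (3) give
$$\ln\frac{\Psi_{t+1}}{\Psi_t}=\ell+O\big((\Lambda/t)^{3/2}\big),\qquad\ell=\frac{N\xi}A+\frac{\xi^2-g^2}{2A}+\frac{\theta^2(|g|-g^2)-N^2|g|}{2A^2}.$$
The first term of $\ell$ is $O(\sqrt{\Lambda/t})$ and the others are $O(\Lambda/t)$. So,
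$$\frac{\Psi_{t+1}}{\Psi_t}=1+\ell+\frac{N^2\xi^2}{2A^2}+O\big((\Lambda/t)^{3/2}\big).$$
Now use $\mathbb E_t\xi=0$ and $\mathbb E_t\xi^2\le\mathbb E_tg^2$. With $q=\mathbb E_t(|g|-g^2)$, we obtain
$$\frac{\mathbb E_t\Psi_{t+1}}{\Psi_t}\le1+\frac qA\,x+C(\Lambda/t)^{3/2}.$$

By (A2), $|q-(m-v)|\le\rho n_{t+1}$. By (A2), (1), and $\Lambda\le\bar R_t\le20t$,
$$|A-mt|\le2+4\sqrt{t\Lambda}+\rho\sum_{j\le t}n_j\le C\sqrt{t\bar R_t}.$$
Also, $1-\omega\le C\Lambda/t\le C\Lambda^{-2}$. Together these give
$$\left|\frac qA-\frac{\gamma\omega}{t+1}\right|\le\frac Ct\left(n_{t+1}+\sqrt{\bar R_t/t}+\Lambda^{-2}\right),$$
and hence $\mathbb E_t\Psi_{t+1}\le(1+e_t)\Psi+\frac{\gamma}{t+1}\omega x\Psi$.

Finally, $xe^{-x}\le x$ for every real $x$, and $\theta^2-N^2\le2\theta(\theta-N)$. So,
$$\omega x\Psi\le\omega xW\le\omega bW(\theta-N)=w_{t+1}(\theta-N).\qquad∎$$

**Proof of Theorem 1.** Write $\Gamma=\Gamma_S$, and let $t_0\le t<\tau\wedge T$.

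*The coordinates in $S$.* Clip $z_t^*$ to $[-3\sqrt\Lambda,3\sqrt\Lambda]$, multiply it by $\sqrt{A_t}$, and call the result $\theta_t^*$. Since $\psi$ is increasing and $|z_t|\le3\sqrt\Lambda$,
$$(\theta_t-\theta_t^*)\,h_{t+1}\ge0.\tag{5}$$
By Lemma 2, $|\ln(k_{t+1}/k_t)|\le C\Lambda/t$. The Lipschitz property of $\psi^{-1}\circ\exp$ then gives $|\theta_{t+1}^*-\theta_t^*|\le C\Lambda/\sqrt t$.

*The potential.* Define
$$P_t=(\theta_t-\theta_t^*)_S+(\theta_t-N_t)_{S^c},\qquad Q_t=\tfrac12\|P_t\|_*^2,\qquad\mathcal L_t=\frac{Q_t}t+\sum_{i\notin S}\frac{\Psi_{t,i}}{\gamma_i}.$$
The noise enters $P_t$ only through the coordinates in $S$:
$$P_{t+1}-P_t=-Hh_{t+1}-r_{t+1}+(\xi_{t+1}-\theta_{t+1}^*+\theta_t^*)_S.$$
Expand the square, and use (1) together with $1+\|h_{t+1}\|_1\le B+V_t\le2\bar R_t$. This gives
$$\mathbb E_tQ_{t+1}\le Q_t-\langle P_t,h_{t+1}\rangle+\|P_t\|_*\left(\rho\Delta_{t+1}+C\Lambda\sqrt{\Gamma/t}\right)+C\bar R_t\Delta_{t+1}+C\Gamma.$$
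By Young's inequality, the third term is at most
$$\left(\frac1t+\frac{\Delta_{t+1}}{\Lambda\bar R_t}\right)Q_t+C\Lambda^2\Gamma+C\Lambda\bar R_t\Delta_{t+1}.$$
By (5),
$$-\langle P_t,h_{t+1}\rangle\le-\sum_{i\notin S}w_{t+1,i}(\theta_{t,i}-N_{t,i})+C\sqrt{t\Lambda}\,\|w_{S^c}^*\|_1.$$

Divide the bound on $\mathbb E_tQ_{t+1}$ by $t+1$. Then add the inequality of Lemma 5, divided by $\gamma_i$, for each $i\notin S$. The terms $w_{t+1,i}(\theta_{t,i}-N_{t,i})$ cancel. Since $(1+1/t)/(t+1)=1/t$, we get
$$\mathbb E_t\mathcal L_{t+1}\le(1+\hat e_t)\mathcal L_t+f_t,\tag{6}$$
where
$$\hat e_t=e_t+\frac{\Delta_{t+1}}{\Lambda\bar R_t},\qquad f_t=\frac Ct\left(\Lambda^2\Gamma+\sqrt{t\Lambda}\|w^*_{S^c}\|_1+\Lambda\bar R_t\Delta_{t+1}\right).$$
Both are $\mathcal F_t$-measurable, because $w_{t+1}$ is.

*Summing the errors.* Split $[t_0,\tau\wedge T)$ into at most $C\Lambda$ blocks, each contained in $[u,2u)$ with $u=2^jt_0$. In such a block, $R_{t+1}\le R_t+V_t+B\le3\bar R_u$. So, by (1) and (4), the sums over the block satisfy
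$$\sum\Delta_{t+1}\le3\bar R_u,\qquad\sum n_{t+1}\le C\sqrt{u\bar R_u},$$
and therefore
$$\sum\hat e_t\le C\Big(2^{-j/4}+\frac1\Lambda\Big),\qquad\sum\frac{\Lambda\bar R_t\Delta_{t+1}}t\le\frac{Ct_0}{\Lambda^3}.$$
Summing over the blocks, on every path we have $\sum_t\hat e_t\le C$ and $\sum_tf_t\le C\mathcal E$, where
$$\mathcal E=\Gamma\Lambda^3+\sqrt{T\Lambda}\,\|w_{S^c}^*\|_1+t_0.$$

If $t_0<\tau\wedge T$, then $P_{t_0}$ is supported on $S$ and $\Psi_{t_0}=W_{t_0}$. So $\mathcal L_{t_0}\le C\Gamma\Lambda+\Lambda^2\bar R_{t_0}\le C\mathcal E$. By (6),
$$\mathcal L_t\prod_{t_0\le j<t}(1+\hat e_j)^{-1}-\sum_{t_0\le j<t}f_j$$
is a supermartingale from $t_0$ to $\tau\wedge T$. Since $\mathcal L_t\ge0$, the event $\mathcal G=\{t_0<T<\tau\}$ satisfies
$$\mathbb E[\mathcal L_T\mathbf 1_{\mathcal G}]\le C\,\mathbb E\mathcal E.$$

*Back to the average.* On $\mathcal G$, we have
$$\sum_{t_0<t\le T}\nabla F(w_t)=N_T-\theta_T=-P_T+(N_T-\theta_T^*)_S.$$
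Hence,
$$T\|\bar w_T-w^*\|_H\le\sum_{t\le t_0}n_t+\rho R_T+\|P_T\|_*+C\sqrt{\Gamma T\Lambda}.$$
The first two terms are at most $C\sqrt{Tt_0}$, by (1) and (4). So $T\|\bar w_T-w^*\|_H^2\le C(\mathcal L_T+\mathcal E)$ on $\mathcal G$.

By Markov's inequality and Lemma 4, $\mathbb P(\mathcal G^c)\le(\mathbb Et_0+2)/T$. With (4), this proves the first claim. The second follows from (2).

*The convex case.* Here $F(\bar w_T)-F^*\le R_T/T$. If $T\le t_1$, Lemma 3 gives $\mathbb ER_T\le d\epsilon+4B\sqrt{t_1\Lambda}$, which suffices. For $T>t_1$, we distinguish three events.

- On $\mathcal G$, we have $R_T/T\le20$, so the truncated bound applies up to a factor $20$.
- On $\{t_0\ge T\}$, Lemma 3 gives $\mathbb E_{t_1}R_T\le X+4B\sqrt{T\Lambda}\le20t_0$.
- On $\{t_0<T,\tau\le T\}$, we have $V_\tau+R_\tau\le4\bar R_T\le80T$, because the wealth at most doubles in one step. So Lemma 3 gives $\mathbb E[R_T\mid\mathcal F_\tau]\le CBT$. This event has probability at most $2/T$.

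The last two events contribute at most $C(\mathbb Et_0+B)/T$. ∎

## Appendix B: Proof of Theorem 2

Here all order symbols hold almost surely, with random constants, and $\tilde O$ hides a deterministic power of $\ln t$.

*Step 1: rough bounds.* For $T=2^j$, Lemma 3 shows that $(Y_t+4B\sqrt{T\Lambda})_{t\le T}$ is a non-negative martingale. By Ville's inequality, it exceeds $\sqrt T\ln^2T$ with probability $O(j^{-3/2})$. By Borel–Cantelli, $V_t+R_t=O(\sqrt t\ln^2t)$.

From (1), (A2), Azuma's inequality, and Lemma 1, we then obtain
$$A_t=mt+\tilde O(t^{3/4}),\qquad z_t^2=O(\ln t),\qquad\|h_t\|_1=O(\ln^{5/2}t),\qquad\frac{3\epsilon}{4A_t}\le k_t=\tilde O(1).$$
In particular, $z_t^*=\tilde O(1)$. By Lemma 2, $\ln(k_{t+1}/k_t)=|g_{t+1}|\,\tilde O(1/t)$.

The increments of $Y_t$ eventually equal the martingale differences $\langle\xi_t,h_t\rangle\mathbf 1\{\|h_t\|_1\le\ln^3t\}$. So Azuma's inequality and Borel–Cantelli give
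$$\max_{t-t^{3/4}\le j\le t}|Y_t-Y_j|=\tilde O(t^{3/8}).\tag{7}$$

*Step 2: convergence of the iterates.* On each coordinate, consider the convex function $\phi_t(z)=k_te^{z^2/2}-w^*z$. It satisfies $\phi_t'(z_t)=h_{t+1}$ and $\phi_t'(z_t^*)=0$. Define
$$D_t=\sum_i\sqrt{A_{t,i}}\,\big(\phi_{t,i}(z_{t,i})-\phi_{t,i}(z_{t,i}^*)\big),$$
a sum of non-negative terms.

Since $\sqrt{A_t}\phi_t(z_t)=\omega_tW_t-w^*\theta_t$, these quantities sum over the coordinates to $Y_t-R_t+\tilde O(t^{-1/2})$. The derivative of $\min_z(ke^{z^2/2}-w^*z)$ with respect to $\ln k$ is $ke^{(z^*)^2/2}\le2k+|w^*|$. So $\sqrt{A_t}\phi_t(z_t^*)$ has increments $\tilde O(t^{-1/2})$. Using (7) and the monotonicity of $R_t$,
$$D_t\le D_j+\tilde O(t^{3/8})\qquad\text{for }t-t^{3/4}\le j<t.$$

For some $j$ in this range, $\Delta_{j+1}=\tilde O(t^{-1/4})$, and so $n_{j+1}=\tilde O(t^{-1/8})$. Convexity gives $\phi_j(z_j)-\phi_j(z_j^*)\le(z_j-z_j^*)h_{j+1}$. Therefore $D_j$, and hence $D_t$, is $\tilde O(t^{3/8})$.

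The function $\phi_t''(z)=k_t(1+z^2)e^{z^2/2}$ is $\tilde O(1)$ at $z_t$ and at $z_t^*$, and so also between them. Thus,
$$\tfrac12h_{t+1}^2=\int_{z_t^*}^{z_t}\phi_t'\phi_t''\le\tilde O(1)\big(\phi_t(z_t)-\phi_t(z_t^*)\big)=\tilde O(t^{-1/8}).$$
We conclude that $h_t=\tilde O(t^{-1/16})$.

*Step 3: coordinates with $w^*\ne0$.* By symmetry, take $w^*>0$. For large $t$,
$$|z_t-z_t^*|\le\tfrac12|\ln(w_{t+1}/w^*)|=\tilde O(t^{-1/16}).$$
Put $\chi_t=\ln(w^*/k_t)$ and $\Phi(\chi)=(\psi^{-1}(e^\chi))^2$, so that $(z_t^*)^2=\Phi(\chi_t)$. The function $\Phi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. By Lemma 2 and (A2),
$$\chi_{t+1}-\chi_t=\frac{1+\kappa-(1-\kappa)\Phi(\chi_t)}{2t}+\upsilon_t,$$
where $\upsilon_t$ is $\tilde O(t^{-17/16})$ plus a martingale difference with conditional variance $\tilde O(t^{-2})$. So $\sum_t\upsilon_t$ converges.

If $\kappa=1$, then $\chi_t=\ln t+O(1)$, and $z_t\sim\sqrt{2\ln t}$.

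If $\kappa<1$, let $\chi_\infty$ be the zero of the numerator, and fix $a>0$. Above $\chi_\infty+a$ the drift is at most $-c/t$ for some $c>0$. So $\chi_t\le\chi_\infty+a$ infinitely often. An excursion above this level exceeds it by at most one increment plus the oscillation of the tail of $\sum\upsilon_t$, and both tend to zero. Hence $\limsup\chi_t\le\chi_\infty+a$. The lower bound is symmetric, and so
$$z_t\to z_\infty=\sqrt{\frac{1+\kappa}{1-\kappa}},\qquad\frac{\theta_t}{\sqrt t}\to\lambda.$$

In both cases, $z_t-z_{t-1}=g_t/\sqrt{A_t}+|g_t|\tilde O(1/t)$. Apply the mean value theorem to $\ln w_{t+1}=\ln k_t+\ln\psi(z_t)$ to get
$$w_{t+1}-w_t=(1+o(1))\,w^*\Big(z_t+\frac1{z_t}\Big)\frac{g_t}{\sqrt{mt}}.$$
Since $z_\infty+1/z_\infty=2/\sqrt{1-\kappa^2}$, this proves (a).

Moreover, $W_t=w_{t+1}\sqrt{A_t}/(\omega_tz_t)$, so
$$w^*\theta_t-W_t=w^*\sqrt{mt}\,\Big(z_t-\frac1{z_t}+o(1)\Big).\tag{8}$$

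*Step 4: coordinates with $w^*=0$.* Such a coordinate contributes $\omega_t(W_t-K_t)$ to $D_t$. So $K_tz_t^2/2\le W_t-K_t=\tilde O(t^{3/8})$. By Lemma 2,
$$K_{t+1}-K_t\le O(K_tz_t^2/t)+K_t\,\tilde O(t^{-3/2})=\tilde O(t^{-5/8}).$$
Hence $K_t$ and $W_t$ are $\tilde O(t^{3/8})$.

*Step 5: proof of (b).* The martingale $Y_t$ has conditional variances $\tilde O(t^{-1/8})$. So $\sum_t(Y_t-Y_{t-1})/\sqrt t$ converges, and $Y_T=o(\sqrt T)$ by Kronecker's lemma. Therefore,
$$R_T=\sum_i(w_i^*\theta_{T,i}-W_{T,i})+o(\sqrt T).$$
By (2) and Step 2, $F(w_t)-F^*=(\frac12+o(1))\Delta_t$. The claim follows from (8), Step 4, and $z_\infty-1/z_\infty=2\kappa/\sqrt{1-\kappa^2}$.

*Step 6: proof of (c).* Now $R_T=O(\sqrt T)$, so $\sum_{t\le T}(n_t^2+\|r_t\|_*)=O(\sqrt T)$. Let $u_t$ be the vector with coordinates $\sqrt{A_t}(z_t-z_t^*)$. By Step 3,
$$u_t=\tilde O(t^{7/16}),\qquad u_t-u_{t-1}=g_t+\tilde O(t^{-1/2}),\qquad u_{t-1}=\sqrt t\,(\eta^{-1}+o(1))h_t.$$
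The last relation is the mean value theorem applied to $h_{t+1}=k_t(\psi(z_t)-\psi(z_t^*))$. Telescoping $u_tu_t^\top$ gives
$$\sum_{t\le T}\big(u_{t-1}g_t^\top+g_tu_{t-1}^\top+g_tg_t^\top\big)=o(T).$$

Substitute $g_t=\xi_t-Hh_t-r_t$ in the first two terms. The strong law for martingales gives $\sum u_{t-1}\xi_t^\top=o(T)$ and $\sum g_tg_t^\top=T\Sigma+o(T)$. Also, $\sum u_{t-1}r_t^\top=o(T)$. So the matrix $\Omega_T=\frac1T\sum_{t\le T}\sqrt t\,h_th_t^\top$ satisfies
$$\eta^{-1}\Omega_TH+H\Omega_T\eta^{-1}\to\Sigma.$$
The eigenvalues of $\eta H$ are positive, so the linear map $Z\mapsto\eta HZ+ZH\eta$ is invertible, and $\Omega_T\to\Omega$.

Summation by parts gives $T^{-1/2}\sum_{t\le T}h_th_t^\top\to2\Omega$. Since $r_t=\frac12\nabla^3F(w^*)[h_t,h_t]+o(n_t^2)$, we get $T^{-1/2}\sum_{t\le T}r_t\to\delta$. Finally,
$$\sqrt T\,H(\bar w_T-w^*)=\frac{M_T-\theta_T-\sum_{t\le T}r_t}{\sqrt T}=\frac{M_T}{\sqrt T}-\lambda-\delta+o(1).$$
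The increments of $M_T$ are bounded and their conditional covariances converge to $\Sigma$. The martingale central limit theorem concludes the proof. ∎

## Appendix C: Proof of Proposition 1

Here $c,C>0$ depend only on $a$ and the law of $\zeta$. Put $U=\langle x,w-w^*\rangle$ and $\nu^2=\mathbb EU^2$. In both models $\nabla F(w)=\mathbb E[p_x(U)x]$, where
$$p_x(u)=\mathbb P(\zeta<u)-\alpha\qquad\text{or}\qquad p_x(u)=\sigma(\langle x,w^*\rangle+u)-\sigma(\langle x,w^*\rangle),$$
and $\sigma$ is the sigmoid. Set $H=\mathbb E[p_x'(0)xx^\top]$.

The function $p_x$ is non-decreasing, vanishes at $0$, and has a bounded Lipschitz derivative. So $|p_x(u)-p_x'(0)u|\le C\min\{u^2,|u|\}$. By Cauchy–Schwarz and the fourth-moment condition,
$$\|\nabla F(w)-H(w-w^*)\|_{\Sigma_x^{-1}}\le C\min\{\nu^2,\nu\}.$$

Let $\mathcal A$ be the whole space in the first model, and $\{|\langle x,w^*\rangle|\le2a\}$ in the second. Then $\mathbb P(\mathcal A^c)\le1/(4a)$. On $\mathcal A$ we have $p_x'(0)\ge c$, and so $up_x(u)\ge c\min\{u^2,|u|\}$.

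By the Paley–Zygmund inequality, $\mathbb P(|U|\ge\nu/2)\ge9/(16a)$. So this event and $\mathcal A$ occur together with probability at least $5/(16a)$. Hence,
$$c\Sigma_x\preceq H\preceq C\Sigma_x,\qquad\langle\nabla F(w),w-w^*\rangle\ge c\min\{\nu^2,\nu\},$$
which proves (A1).

The coin is $g=Zx$ with a scalar $|Z|\le1$, which gives (A3). For (A2), let $m_i$ and $v_i$ be the values of $\mathbb E|g_i|$ and $\mathbb Eg_i^2$ at $w^*$. Both $\mathbb E[|Z|\mid x]$ and $\mathbb E[Z^2\mid x]$ are $C$-Lipschitz in $U$, so these moments move by at most $C\nu$. Finally, $\mathbb E[|Z|\mid x]\ge c$ on $\mathcal A$ for every $w$, and $\mathbb E[|x_i|\mathbf 1_{\mathcal A}]\ge3/(4a)$. So $\mathbb E|g_i|\ge c$. ∎
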